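# Artificial Randomness: The Long Run of Q-learning Pricing Algorithms under Price-Independent Zero-Demand Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Q-learning pricing algorithms are usually judged by their prices 'upon convergence'. We determine their long-run behavior in a duopoly in which firms occasionally sell nothing. The probability of such a shock is independent of prices and may be arbitrarily small. Either firm, both or neither can be affected, and profits are otherwise bounded and bounded away from zero. We consider the standard $\epsilon_t$-greedy algorithm with finite memory, positive initial Q-values, summable exploration rates, and a common learning rate $\alpha$ and discount factor $\delta$ in $(0,1)$ with $\alpha(1-\delta^2)\le 1/2$. We prove that, almost surely, the strategies never converge, and that the share of time spent in cycles through *every* state tends to one. Long-run average profit therefore equals that of uniformly random pricing. We also find the exact growth exponent of the time spent on each price cycle. The results are asymptotic and concern horizons far beyond those of simulations.

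JEL-codes: C73, D83, L13. Keywords: collusion, Q-learning, random demand, price cycles

## 1 Introduction

Much of the concern about algorithmic collusion rests on experiments of one kind. Two Q-learning algorithms set prices until their strategies have stood still for a long time, and the prices at that moment are reported as the limit outcome. Calvano et al. (2020) find in this way that the algorithms capture 70 to 90 percent of the gap between competitive and monopoly profit.

Den Boer, Meylahn and Schinkel (2022) question this evidence. They point out that, during the periods that matter for discounted profit, the algorithms almost always explore. Short-run profit is thus the profit of uniformly random pricing, which is high or low depending on the chosen price set. They also list conditions for a convincing claim of algorithmic collusion, the first of which is that demand be random.

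In this paper we ask how much of the *long-run* profit is determined by the price set once demand is random. One would expect little, because exploration stops and the algorithms have unlimited time to learn. For a simple class of shocks the answer is that all of it is.

We let each firm sell nothing with a fixed, price-independent probability, leaving expected profits and the algorithm unchanged. Under the two assumptions in Section 2, which cover the baseline algorithm of Calvano et al. (2020), we prove that almost surely:

- The strategies change $(\log t)^{1+o(1)}$ times in the first $t$ periods.
- Every price cycle of length $L$ occupies $t^{\gamma_L+o(1)}$ of these periods. The exponent is explicit, increases with $L$, and does not depend on profits.
- All price pairs have the same limiting frequency.

Earlier studies of Q-learning collusion under demand shocks use simulation (Calvano et al., 2020, 2021; Ye, 2025). With deterministic payoffs, there are theorems for learners without memory (Dolgopolov, 2024; Xu and Zhao, 2024) and for self-play (Bertrand et al., 2023). Two papers on independent memory-one learners in a prisoner's dilemma are closest to ours. Meylahn and Schäfer (2026) study occupation times under constant exploration, through a recurrence theorem, a heuristic and simulations. Liu, Xu and Zhao (2026) give conditions under which finite-precision learners cooperate with positive frequency as exploration vanishes. Under exponentially decaying exploration, they show that permanent cooperation and permanent defection both have positive probability. With our shocks neither is possible. We know of no earlier result that identifies the almost sure long-run price distribution of two such learners for arbitrary price sets and memory lengths.

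Our starting point is a known effect: a greedy learner abandons an action after bad luck, and then does not correct its estimate. Denrell and March (2001) call this the hot stove effect, and Sarin and Vahid (1999) show that it leads a memoryless learner to maximin choices. In our market the maximin criterion selects nothing, since every price has worst-case profit zero. What is new is the criterion that takes its place, namely cycle length.

Section 2 presents the model. Section 3 describes the dynamics, Section 4 derives long-run profits, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model and algorithm

Two firms $i=\pm1$ choose prices $p_i(t)$ in periods $t\in\mathbb N$, from finite sets $\mathcal A_i$ with at least two elements. Write $\mathcal A=\mathcal A_1\times\mathcal A_{-1}$ and $p(t)=(p_1(t),p_{-1}(t))$. Firm $i$ then receives a random profit $R_i(t)$.

### 2.1 Description of the algorithm

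The state $s(t)=(p(t-k),\dots,p(t-1))$ lists the last $k\ge1$ price pairs, and $s(1)$ is arbitrary. There are $N=|\mathcal A|^k$ states. The usual choice is $k=1$. In period $t$, firm $i$ changes one entry of its Q-matrix:

$$Q^{(i)}_{s(t),p_i(t)}(t)=(1-\alpha)Q^{(i)}_{s(t),p_i(t)}(t-1)+\alpha\Big[R_i(t)+\delta\max_{q\in\mathcal A_i}Q^{(i)}_{s(t+1),q}(t-1)\Big].\tag{1}$$

Its *strategy* $\sigma^{(i)}_t$ assigns to each state $s$ a price $q$ that maximizes $Q^{(i)}_{s,q}(t-1)$. Ties at $s$ are resolved uniformly at random, initially and after each visit to $s$. This is equivalent to resolving them when the price is chosen. With a deterministic probability $\epsilon_{i,t}$ the firm draws its price uniformly from $\mathcal A_i$. Otherwise it charges $\sigma_t^{(i)}(s(t))$.

**Assumption 1.** All initial Q-values are positive, $\sum_t\epsilon_{i,t}<\infty$ for both firms, and $\alpha,\delta\in(0,1)$ satisfy $\alpha(1-\delta^2)\le1/2$.

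This allows $\epsilon_{i,t}=e^{-\beta t}$ for every $\beta>0$, and the firms' schedules may differ. The last inequality holds whenever $\alpha\le1/2$ or $\delta\ge0.71$.

### 2.2 Market environment

Given the past and $p(t)=p$, the pair $(R_1(t),R_{-1}(t))$ has a law $\nu_p$ with mean $(\pi_1(p),\pi_{-1}(p))$.

**Assumption 2.** There are $0<\underline r\le\bar r$ and $\rho_1,\rho_{-1}\in(0,1)$ such that, under every $\nu_p$:

1. $R_i\in\{0\}\cup[\underline r,\bar r]$ for both firms;
2. $R_i=0$ with probability $\rho_i$;
3. each of the four combinations of zero and positive profits has positive probability.

For example, take logit demand with all feasible prices above cost. Independently across firms and periods, let firm $i$ have no customers with probability $\rho_i$, and let it earn $\pi_i(p)/(1-\rho_i)$ otherwise. Expected profits, and hence the equilibria in strategies based on past prices, are those of the deterministic model.

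### 2.3 Long-run statistics

A *cycle* $C$ is a cyclic sequence of distinct states, each of which can follow its predecessor. Its length is $|C|$. A constant price pair gives a cycle of length one. We call a cycle *complete* if its length is $N$. For $k=1$, any cyclic ordering of the price pairs is complete. For larger $k$, complete cycles are de Bruijn sequences, which exist for every alphabet and every $k$ (de Bruijn, 1946; Good, 1946).

The *current cycle* in period $t$ is the cycle that play would reach from $s(t)$ if both firms followed their period-$t$ strategies forever. Let $O_C(t)$ count the periods up to $t$ in which the current cycle is $C$. Let $J(t)$ count the periods up to $t$ whose update changes a strategy.

## 3 Dynamics and limits of Q-learning

### 3.1 Unused Q-values can only fall

After exploration has ended, a firm changes its price in a state only when the greedy Q-value falls to or below the second-best one. The abandoned value is then stored unchanged. Changes of strategy therefore lower the stored values, which makes later changes harder. A long enough run of zero profits nevertheless always produces another change. This requires little of the demand model.

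**Proposition 1.** *Let Assumption 1 hold. Suppose that profits are nonnegative and bounded, and that $\nu_p(R_1=0)>0$ for every $p$. Then $J(t)\to\infty$ almost surely.*

Proposition 1 covers the Bernoulli-logit demand mentioned by den Boer, Meylahn and Schinkel (2022, footnote 24), with prices above cost. To say where the algorithms spend their time we use Assumption 2.

### 3.2 The longest cycles last longest

Suppose that play follows a cycle of length $L$ and that a firm earns nothing. Its Q-values on the cycle then decay asymptotically by a factor $\mu_L\in(0,1)$ per period, where

$$\mu_1=1-\alpha+\alpha\delta,\qquad \mu_L^L=1-\alpha+\alpha\delta\mu_L\quad(L\ge2).$$

The decay is slower on longer cycles, because each entry is updated only once per lap. On the other hand, a single sale anywhere on the cycle lifts all the entries, through the continuation term in (1). Breaking a longer cycle thus takes a longer unbroken run of zeros. Define

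$$\gamma_L:=\frac{\log\mu_N}{\log\mu_L},\qquad\text{so that}\quad 0<\gamma_1<\dots<\gamma_N=1.$$

**Theorem 1.** *Under Assumptions 1 and 2, almost surely $J(t)=(\log t)^{1+o(1)}$ and, for every cycle $C$,*

$$\lim_{t\to\infty}\frac{\log O_C(t)}{\log t}=\gamma_{|C|}.$$

*In particular, the fraction of periods in which the current cycle is complete tends to one.*

The main difficulty is to show that every cycle keeps being reached. A complete cycle requires particular choices by both firms in all $N$ states. The firms no longer explore, and some states may not have been visited for a very long time. We show that the timing of the last few sales before a long run of zeros controls the level at which the abandoned Q-value is stored. A bounded number of such coincidences suffices to assemble any given cycle, however uneven the Q-matrices are at the outset.

### 3.3 Standing still is not converging

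By Theorem 1, the strategies have been unchanged for the preceding 100,000 periods at all but $(\log t)^{1+o(1)}$ of the first $t$ dates. A stopping rule based on unchanged strategies therefore reports convergence at nearly every date, although convergence never occurs.

The strategies that prevail are not strict equilibria. Take $k=1$. In the $(\delta,\epsilon)$-best-response condition of den Boer, Meylahn and Schinkel (2022, equation (3)), a firm's objective depends on the state only through the price prescribed to its rival. A strategy pair with a complete cycle prescribes every own price together with every rival price. It can thus be an equilibrium only if each firm is indifferent between all its prices in every state.

To illustrate, let $k=1$, $\alpha=0.15$ and $\delta=0.95$. With two prices,

$$(\gamma_1,\gamma_2,\gamma_3,\gamma_4)\approx(0.26,\ 0.48,\ 0.74,\ 1).$$

The equilibria All Defect, Grim Trigger and Win-Stay-Lose-Shift have only cycles of length one, so together they occupy at most $t^{\gamma_1+o(1)}$ periods. Nearly all time goes to the six strategy pairs, out of 256, that rotate through the four price pairs. With fifteen prices, $\gamma_1\approx0.0044$. This exponent is the same for the most collusive constant prices as for the most competitive ones.

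## 4 Performance of the algorithm

### 4.1 Long-run gains are fixed by the price set

**Theorem 2.** *Under Assumptions 1 and 2, almost surely, for every state $s$,*

$$\Big|\frac{\#\{t'\le t:s(t')=s\}}{t}-\frac1N\Big|\le t^{\gamma_{N-1}-1+o(1)},$$

*and for both firms*

$$\lim_{t\to\infty}\frac1t\sum_{t'=1}^tR_i(t')=\frac1{|\mathcal A|}\sum_{p\in\mathcal A}\pi_i(p).$$

Blocks of $k$ consecutive price pairs thus have the frequencies they would have under independent uniform pricing. A longer memory makes the imitation of randomness closer and leaves long-run profit unchanged.

Let $\Delta_\infty$ be long-run average profit, normalized to zero at the static Nash profit and to one at the monopoly profit. Table 1 evaluates it for the baseline logit market, with the shocks of Section 2.2. The values hold for all $\rho_1,\rho_{-1}\in(0,1)$ and all algorithms that satisfy Assumption 1.

| Set of fifteen prices | Long-run profit | $\Delta_\infty$ |
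|---|---|---|
| Original set of Calvano et al. (2020) | 0.280 | 0.50 |
| Centered on the Nash price, ending at the monopoly price | 0.164 | −0.51 |
| Centered on the Nash price, starting just above cost | 0.172 | −0.44 |

Table 1: Almost sure limits. The uniform averages are those computed by den Boer, Meylahn and Schinkel (2022, Table 6) for the short run.

### 4.2 The long run is very far away

These theorems do not predict what a feasible simulation will show. Suppose the two firms have the same $\rho$, and let $\theta$ be the largest second-best Q-value on the current cycle. For small $\theta$, Lemma 2 below shows that the expected time until a greedy value on the cycle falls to its second-best value is of order $\theta^{-\log\rho/\log\mu_L}$. For $\alpha=0.15$, $\delta=0.95$, $\rho=1/2$ and $L=1$, this is about $\theta^{-92}$. High prices may therefore last longer than any horizon of economic interest. Under our assumptions they are a transient phase all the same.

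## 5 Concluding remarks

With price-independent zero-demand shocks, however rare, the Q-learners studied here end up with the same price frequencies as under pure exploration. Their long-run behavior is governed by how slowly Q-values decay, and profitability plays no part in it. In such markets, profit 'upon convergence' depends on the stopping rule and should be reported together with a horizon.

The proofs use exact arithmetic, summable exploration, common values of $\alpha$ and $\delta$, and shocks that can hit the firms separately. They also use that $\rho_i$ does not depend on prices. Under Bernoulli-logit demand it does, so the identity of the more fragile firm varies with the cycle. For that model we have proved non-convergence only, and the long-run frequencies remain open.

# Appendix

## A Preliminaries

**Two reductions.** The process with exploration switched off after period $t_0$ can be coupled to agree with the original one with probability at least $1-\sum_{t>t_0}(\epsilon_{1,t}+\epsilon_{-1,t})$. This tends to one, and our conclusions are unaffected by finitely many periods. It therefore suffices to treat the process *without exploration*, started from arbitrary positive Q-matrices.

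Multiplying all profits and Q-values by a constant does not affect prices. We may thus assume that $\bar r\le1-\delta$ and that the initial Q-values are at most one. All Q-values then stay in $(0,1]$.

A *configuration* consists of the Q-matrices, the strategies and the state. The letter $K$ denotes large constants that may change from line to line. They depend on the model parameters but not on the configuration. Each lemma may be applied at a stopping time, conditionally on the past.

**Constants.** Put $L'=\max\{L-1,1\}$. Then $\mu_L$ is the unique root in $(0,1)$ of

$$(1-\alpha)\mu^{-L}+\alpha\delta\mu^{-L'}=1.\tag{2}$$

The left side is strictly decreasing in $\mu$ and strictly increasing in $L$, so $\mu_L$ is strictly increasing. Since $\mu_L\ge\mu_1\ge\delta$, Assumption 1 gives

$$\mu_L^L\ge1-\alpha+\alpha\delta^2\ge\tfrac12.\tag{3}$$

Define

$$a_L=-\log\mu_L,\qquad h_i=-\log\rho_i,\qquad c=-1/\log(1-\alpha),\qquad w=\min\{1,h_1a_N,h_{-1}a_N\}.$$

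Since $\mu_L>1-\alpha$, we have $c<1/a_L$.

**Depths.** The *depth* of a Q-value $x$ of firm $i$ is $-h_i\log x\ge0$. A *row* is a pair $(i,s)$ of a firm and a state. Its *active* entry is that of the price $\sigma^{(i)}(s)$, and its other entries are *dormant*. The *threshold* of a row is its smallest dormant depth.

The value written by (1) is at least $1-\alpha$ times the active value, and at least $\alpha R_i$. Put $z_1=\max_i\{-h_i\log(\alpha\underline r)\}$. Then

$$\text{written depth}\le\text{active depth}+h_i/c,\qquad\text{written depth}\le z_1\ \text{ if }R_i>0.\tag{4}$$

A *hit* occurs if a row with threshold $z$ receives a value of depth $z+u$ with $u\ge0$. We call $u$ the *overshoot*. A hit replaces one dormant depth $z$ by $z+u$, and it changes the active price if $u>0$. Only the entry just written can become dormant. Without a hit, neither the dormant entries nor the strategy change.

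We may therefore view the dormant depths as a fixed number of markers that only move upward. This monotonicity is known; see for example Liu, Xu and Zhao (2026, Lemma 2). It follows that the maximum depth over all entries is nondecreasing. It increases only when a strategy changes, and by at most $d:=\max_ih_i/c$ per period.

**The current cycle.** The *level* of a configuration is the smallest threshold among the rows of both firms at states of the current cycle. A row changes only when its state is visited. This has two consequences.

- Whatever the profits, play follows the approach path to the current cycle and visits all states of that cycle within $N$ periods.
- The current cycle and the level do not change until a hit occurs on that cycle.

## B The lifetime of a cycle

Fix a configuration whose current cycle has length $L$. Write $\mu=\mu_L$ and $a=a_L$. Consider the auxiliary process in which the firms keep their strategies forever, and the maximum in (1) is replaced by the entry those strategies prescribe. It agrees with the true process up to and including the first hit on the cycle. Its profits are independent across periods. We compute in this process.

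Number the periods on the cycle $1,2,\dots$, starting from any one of them. The values $x_t$ written by firm $i$ satisfy

$$x_t=(1-\alpha)x_{t-L}+\alpha\delta x_{t-L'}+\alpha R_i(t),\tag{5}$$

where $x_{1-L},\dots,x_0\in(0,1]$ are its values on the cycle before period 1.

**Lemma 1.** *(a) We have*

$$x_t=b_t+\alpha\sum_{j=1}^tg_{t-j}R_i(j),$$

*where $0\le b_t\le\mu^t$, $0\le g_n\le\mu^n$, and $g_n\mu^{-n}\to G>0$. The sequence $(g_n)$ depends only on $\alpha,\delta,L$.*

*(b) There are a multiple $n_0$ of $N!$ and a constant $K_0$ with the following property. Let $y>z_1$ be such that $D_i(y):=\lceil y/(h_ia)-K_0\rceil\ge1$. If $R_i(1),\dots,R_i(n_0)>0$ and $x_t$ has depth at least $y$, then $R_i=0$ in the $D_i(y)$ periods ending with period $t-n_0$. These periods all come after period $n_0$.*

*Proof.* (a) Let $b_t$ solve (5) with zero profits. The bound on $b_t$ follows by induction from (2). Let $g_n$ solve the same homogeneous recursion, with $g_0=1$ and $g_n=0$ for $n<0$. By (2), $g_n\mu^{-n}$ is the renewal sequence of a probability distribution with support $\{L,L'\}$, and so lies in $[0,1]$. The renewal theorem (Erdős, Feller and Pollard, 1949) states that such a sequence converges to the reciprocal of the mean when the support has greatest common divisor one. This is the case here.

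(b) Choose $n_0$ so that $g_n\ge G\mu^n/2$ for all $n\ge n_0$ and all $L\le N$. Since $y>z_1$, we have $t>n_0$. Let $j\le t-n_0$ be the last period with $R_i(j)>0$. Then $x_t\ge\alpha\underline rG\mu^{t-j}/2$. Taking logarithms gives $t-n_0-j\ge y/(h_ia)-K_0$ for a suitable $K_0$. ∎

A specified run of $D_i(y)$ zeros has probability

$$\rho_i^{D_i(y)}\le Ke^{-y/a}.\tag{6}$$

Let $T$ be the period of the first hit on the cycle. Let $E$ be the event that both profits are positive throughout the approach path and the first $n_0$ periods on the cycle.

**Lemma 2.** *There is a constant $z_0>z_1$ such that the following holds whenever the level $z$ is at least $z_0$. Let $(i,s)$ be a row on the cycle with threshold $z$.*

*(a) $\mathbb E T\le Ke^{z/a}$.*

*(b) $\mathbb P(E,\ T>e^{z/a}/K)\ge1/K$.*

*(c) Let $U\subset(0,w)$ be an open interval of length $w/16$. With probability at least $1/K$, the event $E$ occurs, the only hit in period $T$ is in row $(i,s)$, and its overshoot lies in $U$.*

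*Proof.* The approach path has fewer than $N$ periods, so we count time from entry into the cycle. We have $\mathbb P(E)\ge1/K$. A hit on the cycle requires a written depth of at least $z$. Lemma 1(b) and (6) therefore give $\mathbb P(T\le t\mid E)\le Kte^{-z/a}$, which proves (b).

For (a) and (c) we construct a set $\mathcal P$ of profit sequences, of a common length $n^*$, with two properties:

- $\mathcal P$ has probability at least $e^{-z/a}/K$.
- For any initial values in $(0,1]$, every sequence in $\mathcal P$ produces its first hit in period $n^*$, only in row $(i,s)$, and with overshoot in $U$.

*Construction.* Let $\zeta>0$ be a point in the support of firm $i$'s profit at the price pair played in periods divisible by $L$. We fix one such point for each firm and price pair. A small $\eta>0$ and a large integer $\ell$ will be chosen below, independently of $z$. Let $u$ be the midpoint of $U$, and put

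$$\lambda=\mu^L,\qquad n_1=n_0+L\ell,\qquad\Lambda=\alpha G\zeta\mu^{-n_1}.$$

Choose $n^*$ such that the state in period $n^*$ is $s$ and

$$\omega:=\frac{e^{-(z+u)/h_i}}{\Lambda\mu^{n^*}}\in(\lambda,1].$$

This is possible for large $z$, because adding $L$ to $n^*$ divides $\omega$ by $\lambda$. We then have $|n^*-z/(h_ia)|\le K$.

Next, expand $\omega$ greedily in powers of $\lambda$, as in Rényi (1957). Start with remainder $\omega$. At step $l=0,1,\dots$, set $e_l=1$ and subtract $\lambda^l$ if the remainder is at least $\lambda^l$, and otherwise set $e_l=0$. By (3) we have $\lambda\ge1/2$, so by induction the remainder before step $l$ is at most $\lambda^l/(1-\lambda)$. Hence

$$\Big|\omega-\sum_{l<\ell}e_l\lambda^l\Big|\le\frac{\lambda^\ell}{1-\lambda}.\tag{7}$$

Take $z_0$ so large that $D_{-i}(z)>n_1$. Define $\mathcal P$ by three requirements:

1. Both profits are positive in periods $1,\dots,n_0$.
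2. $|R_i(n_1-Ll)/\zeta-1|\le\eta$ for each $l<\ell$ with $e_l=1$, and $R_i=0$ in all other periods of $(n_0,n^*]$.
3. $R_{-i}>0$ in every period up to $n^*$ that is a multiple of $D_{-i}(z)$.

The third requirement concerns a bounded number of periods, in each of which $R_i=0$. In all but a bounded number of periods, the only requirement is $R_i=0$. By Assumption 2, $\mathcal P$ has probability at least $\rho_i^{n^*}/K\ge e^{-z/a}/K$.

*Verification.* By Lemma 1(b) and the third requirement, firm $-i$ has no hit. For firm $i$ and $n_1<t\le n^*$, Lemma 1(a) gives

$$\frac{x_t}{\Lambda\mu^t}=r_t+\sum_{l<\ell}e_l\lambda^l\cdot\frac{R_i(n_1-Ll)}{\zeta}\cdot\frac{g_{t-n_1+Ll}}{G\mu^{t-n_1+Ll}},\qquad 0\le r_t\le\frac{1+n_0\mu^{-n_0}}{\Lambda}.$$

As $\ell\to\infty$, both the bound on $r_t$ and the error in (7) vanish. Choose $\eta$ small, $\ell$ large, and then $n_2>n_1$ large. The right side is then as close to $\omega\in(1/2,1]$ as we wish for all $t\ge n_2$, uniformly in $z$. In particular, we can arrange that for $n_2\le t\le n^*$ the depth of $x_t$ is within $w/64$ of the depth of $\omega\Lambda\mu^t$, which equals

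$$z+u-(n^*-t)h_ia.$$

Since $u+w/64<w\le h_ia$, the depth of $x_t$ is below $z$ for $n_2\le t<n^*$. At $t=n^*$ it lies in $z+U$. Finally, enlarge $z_0$ so that $n^*$ and $D_i(z)$ exceed $n_2$. Lemma 1(b) then excludes hits before period $n_2$. This establishes both properties.

*Conclusion.* For $t\ge0$ divisible by $L$, let $P_t$ be the event that the profits of periods $t+1,\dots,t+n^*$ lie in $\mathcal P$. This event is independent of the periods up to $t$. On $\{T>t\}\cap P_t$ we have $T=t+n^*$, so these intersections are disjoint. Thus

$$\sum_{t:\,L\mid t}\mathbb P(T>t)\le Ke^{z/a},$$

which gives (a). The probability in (c) is at least

$$\sum_{t\ge n_0:\,L\mid t}\mathbb P(E,\ T>t)\,\mathbb P(P_t).$$

By (b), this is at least $1/K$ once $z_0$ is large. ∎

Fix $z_0$ from now on. A *round* starts at a level of at least $z_0$ and ends with the first hit on the current cycle. A *pause* starts at a level below $z_0$ and ends as soon as the level is at least $z_0$.

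**Lemma 3.** *The expected length of a pause is at most $K$.*

*Proof.* Suppose that both profits are zero in periods $1,\dots,n$ of the true process, and fix a firm $i$. Let $v_t$ and $v_t'$ be its active values at $s(t)$ and $s(t+1)$, just before the update in period $t$. That update lowers the sum of its Q-values by $\alpha(v_t-\delta v_t')$.

If $s(t+1)\ne s(t)$, then $v_t'=v_{t+1}$. Otherwise $v'_t=v_t$ and $v_{t+1}\ge\mu_1v_t$. In both cases $v_t'\le v_{t+1}+\alpha(1-\delta)v_t$. Therefore

$$\frac{N|\mathcal A_i|}{\alpha}\ge\sum_{t\le n}(v_t-\delta v_t')\ge(1-\delta)(1-\alpha\delta)\sum_{t\le n}v_t-\delta.$$

If row $(i,s(t))$ has threshold below $z_0$, then $v_t>e^{-z_0/h_i}$. So rows of either firm with threshold below $z_0$ are visited in at most $n_3$ of the $n$ periods, where $n_3$ is a constant independent of $n$.

Whenever the level is below $z_0$, such a row is visited within $N$ periods. Hence $N(n_3+1)$ consecutive periods of zero profit for both firms end the pause. Each block of that length has this property with conditional probability at least $1/K$. ∎

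The last estimate limits the depths written during a round or a pause. Define

$$\Phi=\sum_{\text{rows}}\exp\big(c\cdot\text{depth of the value last written in the row}\big),$$

using the active value for rows that have not yet been updated.

**Lemma 4.** *Start a pause or a round at time $0$, and let $\tau$ be a stopping time no later than its end. For a pause, $\mathbb E\Phi(\tau)\le\Phi(0)+K$. For a round at level $z$, $\mathbb E\Phi(\tau)\le\Phi(0)+Ke^{cz}$.*

*Proof.* The active depth of a row is at most its last written depth. By (4), a zero profit multiplies the row's term in $\Phi$ by at most $e^{h_i}=1/\rho_i$. This happens with probability $\rho_i$. A positive profit replaces the term by at most $e^{cz_1}$. So the conditional expected increase of $\Phi$ is at most $K$ per period. Optional stopping and Fatou's lemma give

$$\mathbb E\Phi(\tau')\le\Phi(0)+K\,\mathbb E\tau'\tag{8}$$

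for every integrable stopping time $\tau'$. With Lemma 3, this settles the case of a pause.

For a round, let $\tau_1$ be the end of the first run of $n_0$ periods on the cycle in which both profits are positive, or $T$ if that is earlier. Then $\mathbb E\tau_1\le K$. Let $Y$ be the largest depth written in $(\tau_1,T]$, with $Y=0$ if this interval is empty. We have

$$\Phi(\tau)\le\Phi(\tau\wedge\tau_1)+2Ne^{cY}.$$

Let $y\ge z$. By Lemma 1(b), $Y\ge y$ requires some firm $i$ to have a run of $D_i(y)$ zeros that starts in a period $j\le T$. The event $\{T\ge j\}$ is determined before period $j$. Summing over $j$ and using (6) and Lemma 2(a),

$$\mathbb P(Y\ge y)\le Ke^{-y/a}\,\mathbb ET\le Ke^{-(y-z)/a}.$$

Since $c<1/a$, it follows that $\mathbb Ee^{cY}\le Ke^{cz}$. Now apply (8) to $\tau\wedge\tau_1$. ∎

## C Every cycle is reached

The next argument settles the rows one by one until only the desired cycle is left. It is inspired by the cycle popping of Wilson (1996).

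**Lemma 5.** *There are constants $B$ and $K$ with the following property. Let $C$ be a cycle, let $M\ge z_0$, and start from a configuration in which all depths are at most $M$. With probability at least $1/K$, the current cycle equals $C$ in at least $e^{M/a_{|C|}}/K$ periods before any depth exceeds $M+B+1$.*

*Proof.* Choose *target* strategies that follow $C$ on $C$, and that elsewhere move one step along a shortest path to $C$. Their only cycle is $C$. Put $H=M+B$, with $B\ge1$ to be chosen. Until then, $K$ does not depend on $B$.

Call a configuration *orderly* if every dormant entry is of one of three types:

- (I) it has depth at most $H-w/4$;
- (II) it belongs to the target price and has depth at most $H-w/8$;
- (III) it belongs to a non-target price and has depth in $(H,H+w)$.

The initial configuration is orderly. If an orderly configuration has level above $H$, all dormant entries on its current cycle are of type III. The active prices on that cycle are then the targets, so the current cycle is $C$.

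*The procedure.* We divide time into steps, according to the level $z$ at the start of each step.

- If $z<z_0$, run a pause.
- If $z_0\le z\le M$, run a round, which we call *free*.
- If $M<z\le H$, run a *guided step*, defined below.
- If $z>H$, stop with success.

We abort as soon as a depth above $H-w/4$ is written during a pause or a free round. Unless we abort, these steps create only entries of type I, and so preserve orderliness.

A guided step consists of a round and $L$ further periods, where $L$ is the length of the current cycle at its start. Choose a row $(i,s)$ on the cycle with threshold $z$. Set

$$U=\begin{cases}(w/2,\,9w/16)&\text{if its active price is not the target and }z\ge H-w/2,\\ (w/16,\,w/8)&\text{otherwise.}\end{cases}$$

The step *succeeds* if the event of Lemma 2(c) occurs and both profits are positive in the $L$ further periods. This has probability at least $1/K$. If the step does not succeed, the procedure fails.

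*Effect of a successful guided step.* Consider the entry made dormant in row $(i,s)$.

- In the first case for $U$, it has type III.
- If it is a non-target price and $z<H-w/2$, it has type I.
- If it is the target price, then the old dormant entry at depth $z\le H$ was a non-target price, hence of type I. So $z\le H-w/4$, and the new entry has type II.

By (4), hits on the approach path create only entries of type I. In the $L$ further periods, play passes through the other states of the old cycle and then through $s$. All depths written there are at most $z_1<z$, so no hit occurs.

The step thus preserves orderliness. Every row it visits is left with a last written depth of at most $z_1$, so $\Phi$ increases by at most $K$. Moreover, the step moves a dormant marker in $(M,H]$ upward by at least $w/16$. Hence there are at most $KB$ successful guided steps.

*Probability of success.* Let $\tilde{\mathbb P}$ be the law under which each guided step is drawn conditionally on its success, while the other steps keep their usual conditional laws. Then

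$$\mathbb P(\text{success})\ge K^{-KB}\,\tilde{\mathbb P}(\text{success}).\tag{9}$$

The quantity

$$\Psi=\sum_{\text{dormant entries}}\exp\big(c\min\{\text{depth},M+1\}\big)$$

is nondecreasing and at most $Ke^{cM}$. By Lemma 2(c) with $U=(w/16,w/8)$, a free round at level $z$ raises $\Psi$ by at least $e^{cz}/K$ in conditional expectation. For this count, an aborted round is run to its end. Summing over steps gives

$$\tilde{\mathbb E}\sum_{\text{free rounds}}e^{cz}\le Ke^{cM}.$$

In particular, the expected number of free rounds is at most $Ke^{cM}$. Two pauses are never consecutive, so the procedure ends $\tilde{\mathbb P}$-almost surely.

Initially $\Phi\le2Ne^{cM}$. Add the bounds of Lemma 4 and the bound for guided steps over all steps. By Fatou's lemma, the value of $\Phi$ when the procedure ends satisfies

$$\tilde{\mathbb E}\,\Phi\le KBe^{cM}.$$

On aborting, $\Phi\ge e^{c(M+B-1)}$. Hence $\tilde{\mathbb P}(\text{abort})\le KBe^{-cB}$. Fix $B$ so that this is at most $1/2$. By (9), the probability of success is bounded below by a positive constant.

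On success, the current cycle is $C$, the level exceeds $M$, and all depths are below $H+1$. Now apply Lemma 2(b). On the event $E$, the maximum depth cannot exceed $H+1$ before the first hit on the cycle. This proves the lemma. ∎

## D Proof of Theorem 1

For large integers $n$, let $\tau_n$ be the first period after which the maximum depth exceeds $n$. Fix a cycle $C$ and write $a=a_{|C|}$.

*Upper bounds.* Divide time into successive rounds and pauses. A round that begins no later than period $\tau_n$ has level at most $n$. By Lemma 2(c), with probability at least $1/K$ it raises

$$\sum_{\text{dormant entries}}\min\{\text{depth},n+1\}$$

by at least $w/16$. This sum is nondecreasing and at most $Kn$. The expected number of such rounds is therefore at most $Kn$, and the same holds for pauses. In particular, $\tau_n$ is almost surely finite.

The current cycle is constant during a round, and strategies change in at most $N$ of its periods. Lemmas 2(a) and 3 thus give

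$$\mathbb E\,O_C(\tau_n)\le Kne^{n/a},\qquad\mathbb E\,J(\tau_n)\le Kn.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$O_C(\tau_n)\le n^3e^{n/a}\quad\text{and}\quad J(\tau_{2^j})\le j^22^j\tag{10}$$

for all large $n$ and $j$.

*Lower bounds.* After period $\tau_n$ all depths are at most $n+d$. Put $B'=\lceil d+B+1\rceil$. By Lemma 5, conditionally on the history up to $\tau_n$, the event

$$O_C(\tau_{n+B'})\ge e^{n/a}/K$$

has probability at least $1/K$. This event is determined by the history up to $\tau_{n+B'}$. Applying this at $n-jB'$ for $1\le j\le\sqrt n/B'$ gives

$$\mathbb P\big(O_C(\tau_n)<e^{(n-\sqrt n)/a}/K\big)\le(1-1/K)^{\lfloor\sqrt n/B'\rfloor}.$$

The right side is summable. Together with (10), this yields almost surely

$$\log O_C(\tau_n)=n/a_{|C|}+o(n)\qquad\text{for every cycle }C.$$

Each period with a strategy change raises the maximum depth by at most $d$, and other periods do not raise it. So $J(\tau_n)\ge n/d-O(1)$. With (10), we obtain $J(\tau_n)=n^{1+o(1)}$.

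*Conclusion.* We have $\tau_n=\sum_CO_C(\tau_n)$. A complete cycle exists and $a_N$ is the smallest of the $a_L$, so $\log\tau_n=n/a_N+o(n)$. Both $O_C$ and $J$ are nondecreasing. Interpolating over $\tau_n\le t\le\tau_{n+1}$ gives

$$\frac{\log O_C(t)}{\log t}\to\frac{a_N}{a_{|C|}}=\gamma_{|C|},\qquad J(t)=(\log t)^{1+o(1)}.\qquad∎$$

## E Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Split the first $t$ periods into at most $J(t)+1$ intervals on which the strategies, and hence the current cycle, are constant. By Theorem 1, the intervals with an incomplete cycle have total length at most $t^{\gamma_{N-1}+o(1)}$. On any other interval, the number of visits to a given state differs by at most one from the length divided by $N$. Since $J(t)=t^{o(1)}$, the first claim follows.

Each price pair is the last component of exactly $N/|\mathcal A|$ states, so it has limiting frequency $1/|\mathcal A|$. The terms $R_i(t)-\pi_i(p(t))$ are bounded martingale differences, and their average tends to zero almost surely. This gives the second claim. ∎

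*Proof of Proposition 1.* The two reductions in Appendix A and Lemma 1(a) require of profits only that they be nonnegative and bounded. Fix $t_0$, and suppose that the strategies never change after period $t_0$. Then the dormant values stay fixed and positive, play enters a cycle, and firm 1's values on that cycle follow (5).

Since $\min_p\nu_p(R_1=0)>0$, firm 1 almost surely has arbitrarily long runs of zero profit after play has entered the cycle. By Lemma 1(a), the value written at the end of a run of length $n$ is at most $\mu_N^n$. For large $n$ this is below all of the firm's dormant values, which forces a change of strategy. The supposed event thus has probability zero for every $t_0$. ∎
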